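# Sharp complexity of classical and Proximal augmented Lagrangian methods for nonconvex equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Newton-type steps augmented Lagrangian (AL) methods need, in the worst case, to reach an $\epsilon$ first-order point of a nonconvex problem with nonlinear equality constraints. We assume Lipschitz Hessians and a full-rank Jacobian. For Proximal AL with penalty parameter $\rho$ and proximal coefficient $\beta$, the number is $\Theta(\beta\epsilon^{-2}+\rho^{1/3}\epsilon^{-4/3})$. Taking $\beta$ and $1/\rho$ of order $\sqrt\epsilon$ gives an $(\epsilon,\sqrt\epsilon)$ second-order point in $O(\epsilon^{-3/2})$ Newton-CG iterations and $\tilde O(\epsilon^{-7/4})$ Hessian-vector products. These are the rates of unconstrained optimization, and they persist when $\rho$ is adjusted during the run. For the classical method, which has no proximal term, the number of steps is $\Theta(\epsilon^{-5/3})$. The proximal method is therefore faster in the worst case by a power of $\epsilon$.

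## 1 Introduction

Augmented Lagrangian methods reduce a constrained problem to a sequence of unconstrained ones, and so avoid projections, retractions and factorizations of the Jacobian. This paper asks what the reduction costs. The problem is

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Its augmented Lagrangian is

$$\mathcal L_\rho(x,\lambda)=f(x)+\lambda^Tc(x)+\tfrac\rho2\|c(x)\|^2 .$$

**Definition 1 ($\epsilon$-1o).** A point $x$ is $\epsilon$-1o if some $\lambda$ satisfies

$$\|\nabla_x\mathcal L_0(x,\lambda)\|\le\epsilon,\qquad \|c(x)\|\le\epsilon. \tag{2}$$

**Definition 2 ($(\epsilon,\epsilon_H)$-2o).** The point is $(\epsilon,\epsilon_H)$-2o if the same $\lambda$ also gives $d^T\nabla^2_{xx}\mathcal L_0(x,\lambda)d\ge-\epsilon_H\|d\|^2$ whenever $\nabla c(x)^Td=0$.

We study the two frameworks set out by Xie and Wright [17]. At iteration $k$, each applies an unconstrained solver, started at $x_k$, to

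$$\psi_k(x)=\mathcal L_{\rho_k}(x,\lambda_k)+\tfrac\beta2\|x-x_k\|^2 .$$

The solver returns $x_{k+1}$ with

$$\|\nabla\psi_k(x_{k+1})\|\le\epsilon/2,\qquad D_k:=\psi_k(x_k)-\psi_k(x_{k+1})\ge0. \tag{3}$$

Put $y_{k+1}=\lambda_k+\rho_kc(x_{k+1})$. The method stops if $(x_{k+1},y_{k+1})$ satisfies (2). Otherwise it continues as follows.

> **Algorithm 1 (classical AL).** Here $\beta=0$. Fix $\tau\in(0,1)$, $\gamma>1$ and a compact box $\mathcal B\ni\lambda_0$. Let $\lambda_{k+1}$ be the projection of $y_{k+1}$ onto $\mathcal B$. Keep $\rho_{k+1}=\rho_k$ if $k=0$ or $\|c(x_{k+1})\|\le\tau\|c(x_k)\|$, and take $\rho_{k+1}=\gamma\rho_k$ otherwise.

> **Algorithm 2 (Proximal AL).** Here $\beta\in(0,1]$ and $\rho_k\equiv\rho$. Let $\lambda_{k+1}=y_{k+1}$.

Algorithm 1 is the safeguarded method of Hestenes and Powell, and $\mathcal B=\{0\}$ gives a quadratic penalty method. Algorithm 2 is due to Rockafellar.

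### 1.1 Complexity measures

We use the three measures of [17]:

- The *outer iteration complexity* $T$ counts subproblems.
- The *total iteration complexity* $N$ counts iterations of the inner solver over the whole run.
- The *operation complexity* counts gradients and Hessian-vector products of the functions $\psi_k$.

Lower bounds on $N$ require a class of inner solvers.

**Definition 3 (Newton-type step).** Fix $\kappa\in(0,1]$, and let $g=\nabla\psi(x)$ and $H=\nabla^2\psi(x)$. A step $s$ from $x$ is of *Newton type* for $\psi$ if

$$\|s\|\le1,\qquad \psi(x)-\psi(x+s)\ge\kappa\big(|g^Ts|+|s^THs|\big). \tag{4}$$

The first condition acts as a maximal trust-region radius. The second follows from the usual acceptance tests. Indeed, if the quadratic model is nonincreasing along $s$, then $g^Ts\le0$ and $g^Ts+s^THs\le0$, so the predicted decrease is at least $\frac14(|g^Ts|+|s^THs|)$. This covers successful exact, Lanczos and Steihaug trust-region steps. It also covers successful cubic regularization steps that minimize their model over a subspace, since the cubic model then predicts at least a third of that decrease.

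### 1.2 Related work

**AL with second-order inner solvers.** Xie and Wright [17] take $\beta$ of order $\epsilon^\eta$ and $\rho$ of order $\epsilon^{-\eta}$. They prove $T=O(\epsilon^{\eta-2})$ for $\eta\in[0,2]$, and they bound $N$ for $\eta\in[1,2]$ using the Newton-CG method of [16]. He, Lu and Pong [11] obtain better bounds for a safeguarded method and point out the gap that remains to unconstrained optimization. Table 1 lists these results.

Outer iteration bounds for the classical method appear in [3, 10], and penalty methods under a Polyak–Łojasiewicz condition are treated in [9]. Inserting $\rho\sim1/\epsilon$ into the standard bound $O(\sqrt\rho\,\epsilon^{-3/2})$ for cubic regularization gives $O(\epsilon^{-2})$. This is also the order obtained for a linearized method with fixed penalty in [14].

**Other methods for (1).** A sequential cubic programming method attains $O(\epsilon^{-3/2})$ iterations by computing normal, tangential and correction steps [7]. Riemannian methods attain $O(\epsilon^{-3/2})$ iterations [1] and $\tilde O(\epsilon^{-7/4})$ gradients [6] when the geometry of the feasible set is available. The method of [8] uses Fletcher's penalty function, which requires least-squares multipliers.

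**Lower bounds.** Even without constraints, the exponent $3/2$ cannot be improved [5], and $7/4$ is optimal for deterministic gradient methods [18]. Jarre [13] used a curved valley to bound the progress of piecewise linear descent paths. Section 6 uses the same geometric idea.

**Table 1.** Complexity of AL methods with nonlinear constraints and a full-rank Jacobian.

| Method | Point | Total iterations | Operations |
|---|---|---|---|
| Proximal AL [17] | $\epsilon$-1o | $O(\epsilon^{-11/2})$ | $\tilde O(\epsilon^{-25/4})$ |
| Proximal AL [17] | $(\epsilon,\epsilon)$-2o | $O(\epsilon^{-7})$ | $\tilde O(\epsilon^{-8})$ |
| Safeguarded AL [11] | $(\epsilon,\sqrt\epsilon)$-2o | $\tilde O(\epsilon^{-7/2})$ | $\tilde O(\epsilon^{-17/4})$ |
| Algorithm 1, this paper | $\epsilon$-1o | $\Theta(\epsilon^{-5/3})$ | $\tilde O(\epsilon^{-11/6})$ |
| Algorithm 2, $\eta=\frac12$, this paper | $(\epsilon,\sqrt\epsilon)$-2o | $\Theta(\epsilon^{-3/2})$ | $\tilde O(\epsilon^{-7/4})$ |
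| Algorithm 2, $\eta=1$, this paper | $(\epsilon,\epsilon)$-2o | $O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-7/2})$ |

### 1.3 Contributions

We show that Algorithm 2, with a modified Newton-CG inner solver, finds an $(\epsilon,\epsilon_H)$-2o point in $O(\epsilon_H\epsilon^{-2}+\epsilon_H^{-3})$ total iterations. Each iteration costs $\tilde O(\min\{n,\epsilon_H^{-1/2}\})$ operations. These are the bounds of Newton-CG on unconstrained problems, so the gap noted in [11] closes. The inner solver sees only $\psi_k$ and the number $\rho$. The same bounds hold when $\rho$ varies within the algorithm, an extension proposed in [17].

We also prove matching lower bounds for every inner solver that takes Newton-type steps. For each $\eta\in[0,2]$, the total iteration complexity of Algorithm 2 for $\epsilon$-1o points is

$$\Theta\big(\epsilon^{-\max\{2-\eta,\ (4+\eta)/3\}}\big).$$

Thus $\eta=1/2$ is the unique best exponent. For Algorithm 1 the complexity is $\Theta(\epsilon^{-5/3})$, however large the box $\mathcal B$ is.

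The lower bounds hold in two variables and allow the solver full knowledge of the problem. They do not cover steps that violate (4), such as nonmonotone steps.

### 1.4 Organization

Section 2 gives the assumptions. Section 3 treats the outer loops, and Section 4 proves the upper bounds on total iterations and operations. Section 5 adapts $\rho$, and Section 6 proves the lower bounds. Two auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral, $J=J(x)=\nabla c(x)^T$, and $\epsilon\in(0,1]$. The symbol $\tilde O$ hides logarithms of $n$, $\rho$, the tolerances and the failure probability. Arithmetic is exact.

**Assumption 1.** There are $\hat\rho\ge0$ and $f_{\rm low}$ with $f+\frac{\hat\rho}2\|c\|^2\ge f_{\rm low}$ on $\mathbb R^n$.

**Assumption 2.** There are $\alpha\in\mathbb R$, $L\ge1$ and $\sigma,R\in(0,1]$ such that the following hold at every point $x$ of

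$$\mathcal S=\{x: f(x)+\tfrac{\hat\rho}2\|c(x)\|^2\le\alpha,\ \|c(x)\|\le R\}.$$

(i) $\|\nabla c(x)v\|\ge\sigma\|v\|$ for all $v$.

(ii) On the ball of radius $R$ about $x$, the function $f$ and each function $v^Tc$ with $\|v\|=1$ have gradient and Hessian bounded by $L$, and an $L$-Lipschitz Hessian.

**Assumption 3.** The starting point and first penalty parameter satisfy $f(x_0)+\rho_0\|c(x_0)\|^2\le\alpha-2$.

All three follow from the hypotheses of the total complexity theorem in [17], with $\alpha$ equal to the level $\hat\alpha$ used there.

Put $G=\alpha-f_{\rm low}$ and fix

$$\Lambda\ge\max\{\|\lambda_0\|,\ (1+L+\sqrt{2G})/\sigma\}.$$

For Algorithm 1, we also take $\Lambda$ to bound the norms of the points of $\mathcal B$.

A *constant* depends only on $\hat\rho,G,L,\sigma,R,\Lambda$ and, for Algorithm 1, on $\tau,\gamma$. The letter $C$ denotes a constant that may change between occurrences, and $\bar\rho\ge100$ is a sufficiently large constant.

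Call $\psi=\mathcal L_\rho(\cdot,\lambda)+\frac\beta2\|\cdot-\bar x\|^2$ *admissible* if $\|\lambda\|\le\Lambda$, $\beta\in[0,1]$ and $\rho\ge\bar\rho$.

**Lemma 1.** *An admissible $\psi$ is bounded below by $f_{\rm low}-1$. Suppose $\psi(x)\le\alpha-1$, and put $g=\nabla\psi(x)$, $H=\nabla^2\psi(x)$ and $y=\lambda+\rho c(x)$.*

*(i) We have $x\in\mathcal S$ and $\|g\|\le C\rho$. On the ball of radius $R$ about $x$, the Hessian of $\psi$ is bounded by $C\rho$ and is $C\rho$-Lipschitz.*

*(ii) If $\|g\|\le1$, then $\|y\|\le\Lambda$ and*

$$H=W+\rho J^TJ,\qquad W=\nabla^2_{xx}\mathcal L_0(x,y)+\beta I,\qquad\|W\|\le U:=1+L(1+\Lambda).$$

## 3 Outer iteration complexity

Besides $T$, we bound the sum of the decreases $D_k$. This lets us charge all inner iterations to one budget. The Lyapunov function and multiplier estimate below are those of [17], which builds on [12].

**Theorem 1 (Proximal AL).** *Let Assumptions 1–3 hold. There is a constant $C_*\ge\bar\rho$ such that, if $\rho\beta\ge C_*$, every $\psi_k$ in Algorithm 2 is admissible, $\psi_k(x_k)\le\alpha-1$, and*

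$$T\le2+32G\beta\epsilon^{-2},\qquad\sum_kD_k\le3G .$$

*Proof.* Set $x_{-1}=x_0$ and

$$P_k=\mathcal L_\rho(x_k,\lambda_k)+\tfrac\beta4\|x_k-x_{k-1}\|^2,\qquad E_k=\|x_{k+1}-x_k\|^2+\|x_k-x_{k-1}\|^2 .$$

The multiplier update and the definition of $D_k$ give

$$P_{k+1}-P_k=\tfrac1\rho\|\lambda_{k+1}-\lambda_k\|^2-D_k-\tfrac\beta4E_k. \tag{5}$$

We show by induction that $\|\lambda_k\|\le\Lambda$ and $P_k\le\alpha-1$ whenever subproblem $k$ is solved. Since $\psi_k(x_k)\le P_k$, these two bounds and Lemma 1 imply $x_k,x_{k+1}\in\mathcal S$ and $\|\lambda_{k+1}\|\le\Lambda$.

Assumption 3 gives $P_0\le\alpha-2+\Lambda^2/(2\rho)$. Then (5) gives $P_1\le P_0+4\Lambda^2/\rho\le\alpha-\frac32$.

Now let $k\ge1$. By (3),

$$\|\nabla_x\mathcal L_0(x_i,\lambda_i)\|\le\epsilon/2+\beta\|x_i-x_{i-1}\|,\qquad i=k,k+1. \tag{6}$$

The map $\nabla_x\mathcal L_0(\cdot,\lambda_k)$ is $2L(1+\Lambda)/R$-Lipschitz on $\mathcal S$. This follows from the Hessian bound for points within distance $R$, and from the gradient bound for other pairs. Also

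$$\nabla c(x_{k+1})(\lambda_{k+1}-\lambda_k)=\nabla_x\mathcal L_0(x_{k+1},\lambda_{k+1})-\nabla_x\mathcal L_0(x_{k+1},\lambda_k).$$

Assumption 2(i) and (6) therefore give $\|\lambda_{k+1}-\lambda_k\|^2\le C_1(E_k+\epsilon^2)$ for a constant $C_1\ge1$. Take $C_*=\max\{40C_1,\bar\rho\}$.

If $E_k\le\epsilon^2/(4\beta^2)$, then $\|c(x_{k+1})\|^2\le5C_1\epsilon^2/(4\rho^2\beta^2)\le\epsilon^2$, and by (6) the method stops. So if it does not stop,

$$E_k>\frac{\epsilon^2}{4\beta^2},\qquad\|\lambda_{k+1}-\lambda_k\|^2\le5C_1E_k\le\frac{\rho\beta}8E_k. \tag{7}$$

Substitution into (5) yields

$$P_{k+1}\le P_k-D_k-\epsilon^2/(32\beta), \tag{8}$$

which completes the induction.

Sum (8) over $1\le k\le T-2$ and use $P_{T-1}\ge f_{\rm low}-1$. Since $D_0,D_{T-1}\le G$, both bounds follow. ∎

The counting in the next theorem is standard; see [3].

**Theorem 2 (classical AL).** *Let Assumptions 1–3 hold and let $\rho_0\ge\bar\rho$. Then every $\psi_k$ in Algorithm 1 is admissible, $\psi_k(x_k)\le\alpha-1$, and*

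$$T\le C\log^2(2/\epsilon),\qquad\rho_k\le\max\{\rho_0,\,2\gamma\Lambda/\epsilon\},\qquad\sum_kD_k\le G .$$

*Proof.* As before, $\psi_0(x_0)\le\alpha-\frac32$. As long as $\psi_k(x_k)\le\alpha-1$, Lemma 1 gives $\rho_k\|c(x_{k+1})\|\le2\Lambda$. Hence

$$\psi_{k+1}(x_{k+1})-\psi_k(x_{k+1})\le(2+\gamma)\Lambda\|c(x_{k+1})\|. \tag{9}$$

Consider a block of iterations sharing one penalty $\rho$. The values $\|c(x_{k+1})\|$ are at most $2\Lambda/\rho$. Apart from the last, they decrease geometrically with ratio $\tau$, so their sum is at most $4\Lambda/((1-\tau)\rho)$.

Summing over blocks, the right-hand sides of (9) total at most $C/\rho_0\le\frac12$. By induction, $\psi_k(x_k)\le\alpha-1$ throughout, and telescoping gives $\sum D_k\le G$.

The method stops as soon as $\|c(x_{k+1})\|\le\epsilon$, which holds once $\rho_k\ge2\Lambda/\epsilon$. Both the number of blocks and their lengths are therefore at most $C\log(2/\epsilon)$. ∎

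## 4 Total iteration and operation complexity

Throughout this section, $\psi$ is admissible and the current point satisfies $\psi(x)\le\alpha-1$.

The analyses in [11, 17] treat $\psi$ as a general function with a $C\rho$-Lipschitz Hessian. The next lemma shows that $\rho$ multiplies only a quartic error and a cubic term of a special form.

**Lemma 2.** *Let $\|g\|\le1$ and $\|s\|\le R$. Put $q=c(x+s)-c(x)-Js$, and let $Q(s)$ have entries $\frac12s^T\nabla^2c_i(x)s$. Then*

$$\big|\psi(x+s)-\psi(x)-g^Ts-\tfrac12s^THs-\rho(Js)^TQ(s)\big|\le C(\|s\|^3+\rho\|s\|^4), \tag{10}$$

$$\big\|\nabla\psi(x+s)-g-Hs-\rho J(x+s)^Tq\big\|\le C(\|s\|^2+\rho\|Js\|\|s\|). \tag{11}$$

*Moreover, $\rho\|Jd\|\le C(\|Hd\|+\|d\|)$ for every $d$.*

*Proof.* Let $\ell=\mathcal L_0(\cdot,y)+\frac\beta2\|\cdot-\bar x\|^2$, with $y=\lambda+\rho c(x)$ held fixed. Then $\nabla\ell(x)=g$ and $\nabla^2\ell(x)=W$. By Lemma 1(ii), $\nabla^2\ell$ is $C$-Lipschitz on the ball. For every $s$,

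$$\psi(x+s)-\psi(x)=\ell(x+s)-\ell(x)+\tfrac\rho2\|Js+q\|^2 .$$

We have $\|q\|\le L\|s\|^2/2$ and $\|q-Q(s)\|\le L\|s\|^3/6$. Expanding $\ell$ and the square gives (10).

Differentiating the identity gives $\nabla\psi(x+s)=\nabla\ell(x+s)+\rho J(x+s)^T(Js+q)$, and (11) follows. Finally, $\sigma\rho\|Jd\|\le\|\rho J^TJd\|=\|Hd-Wd\|$. ∎

Directions are computed by the conjugate gradient method in Lanczos form. Each of its iterations uses one product with $H$.

> **Algorithm 3: $\mathrm{CG}(H,h,\omega,\zeta)$.** For $i=1,2,\dots$, let $\mathcal K_i=\mathrm{span}\{h,Hh,\dots,H^{i-1}h\}$.
>
> 1. If $\mathcal K_i$ contains a unit vector $d$ with $d^THd\le-\omega$, return it with label NC. (This is a test on the Lanczos tridiagonal matrix.)
> 2. Otherwise let $d$ minimize $h^Td+\frac12d^T(H+2\omega I)d$ over $\mathcal K_i$, and put $z=h+(H+2\omega I)d$. If $\|z\|\le\zeta\|d\|$, return $d$ with label SOL.

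**Lemma 3.** *Let $\|g\|\le1$, $h\ne0$, $0<\zeta\le\mu\le1$ and $\omega\in\{\mu,\sqrt\rho\}$.*

*(i) For every $d$ computed in Step 2, the number $\chi=-h^Td$ satisfies*

$$\chi\ge\omega\|d\|^2,\qquad\chi\ge|d^THd|,\qquad\chi\ge\|h\|^2/(3L^2\rho).$$

*(ii) Algorithm 3 stops within $\min\{n,\ C\mu^{-1/2}\log^2(\rho/\zeta)\}$ iterations.*

*(iii) Suppose $\omega=\mu$, $\lambda_{\min}(H)\le-2\mu$, and $h$ is uniform on the unit sphere. Then SOL is returned with probability at most $\sqrt n\,\zeta/\mu$.*

The penalty enters (ii) only through a logarithm because the spectrum of $H$ has two clusters. For positive definite matrices this effect is classical [2, 15].

The inner solver follows the design of Royer, O'Neill and Wright [16], including their use of CG with a random right-hand side to test curvature. It differs in the CG stopping rule, the line search and the cycle of damping parameters. Its inputs are $\epsilon$, $\mu\in(0,1]$ and $\delta\in(0,1)$.

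> **Algorithm 4 (Newton-CG).** For $j=0,1,2,\dots$:
>
> 1. Choose a direction.
>    - (a) If $\|g\|>1$, set $d=-g/\rho$.
>    - (b) If $\epsilon/2<\|g\|\le1$, set $d=\mathrm{CG}(H,g,\omega_j,\mu)$. Here $\omega_j=\mu$ if $3$ divides $j$, and $\omega_j=\sqrt\rho$ otherwise.
>    - (c) If $\|g\|\le\epsilon/2$, draw $h$ uniformly from the unit sphere and set $d=\mathrm{CG}(H,h,\mu,\mu\delta/(2l^2\sqrt n))$, where this is the $l$th use of (c) in the whole run. If the label is SOL, stop and return $x$.
> 2. Replace $x$ by $x+td$, where $t$ is the first of $1,-1,\frac12,-\frac12,\frac14,\dots$ for which $s=td$ satisfies (4) with $\kappa=\frac18$.

The two heavily damped steps do the work of a second-order correction. A short Newton step can leave a large gradient normal to the constraints, and these steps remove it. Trying both signs exploits the oddness of the cubic term, as in [4].

**Theorem 3.** *If Algorithm 4 starts at a point with $\psi\le\alpha-1$, it stops. If it decreases $\psi$ by $D$ in all, its number of iterations is at most*

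$$C\big(1+D\max\{\mu^{-3},\ \rho\mu^{-2},\ \mu\epsilon^{-2}\}\big).$$

*Proof.* Put $r=\min\{\mu,\sqrt{\mu/\rho},\epsilon/\mu\}$, so that

$$r\le\mu,\qquad\rho r^2\le\mu,\qquad\mu r\le\epsilon. \tag{12}$$

The maximum in the theorem equals $1/(\mu r^2)$. Let $\theta>0$ be a sufficiently small constant. The constants $C$ in the estimates below do not depend on $\theta$.

Call an iteration *productive* if it stops the algorithm or decreases $\psi$ by at least $\theta^2\mu r^2/128$. It suffices to show that one of the iterations $j,\dots,j+3$ is productive whenever $3$ divides $j$. We will use that the right-hand side of (10) is at most $C\theta\mu\|s\|^2$ when $\|s\|\le\theta r$.

*Gradient steps are productive.* For $0<t\le\theta$, Lemma 1(i) gives $\|s\|\le R$, $|s^THs|\le C\theta|g^Ts|$, and a decrease of at least $(1-C\theta)|g^Ts|$. Such a $t$ passes the test. The accepted value therefore has $|t|\ge\theta/2$, and the decrease is at least $\theta/(16\rho)\ge\theta\mu r^2/16$.

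*NC steps are productive.* Here $\|d\|=1$ and $d^THd\le-\mu$. Put $a_1=g^Td$ and $a_3=\rho(Jd)^TQ(d)$. For $|t|\le\theta r$, (10) gives

$$\psi(x+td)-\psi(x)\le a_1t+a_3t^3-\tfrac14t^2|d^THd| .$$

If $|a_1+a_3t^2|<|a_1|/2$, then $|a_1+a_3t^2/4|\ge|a_1|/2$. So one of the values $\pm t,\pm t/2$ passes the test. The accepted value has $|t|\ge\theta r/4$, and the decrease is at least $\mu t^2/8$.

*Acceptance of SOL steps.* Let $\chi=-g^Td$ and $t\in(0,1]$. By Lemma 3(i), the quadratic model decreases by at least $t\chi/2$, and $|g^Ts|+|s^THs|\le2t\chi$. Thus $t$ passes if $\|s\|\le1$ and the model error is at most $t\chi/4$. This holds for small $t$, so the line search is finite.

*A SOL step with damping $\mu$.* We have $\|g+Hd\|\le3\mu\|d\|$, $\|g\|\le C\sqrt{\rho\chi}$ and $\|d\|\le\sqrt{\chi/\mu}$. The last claim of Lemma 2 and (12) give

$$\rho\|Jd\|\|d\|\le C\big(\sqrt{\rho/\mu}+1/\mu\big)\chi\le C\chi/r. \tag{13}$$

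If $t\|d\|\le\theta r$, then (10) and (13) bound the model error by $C\theta t\chi$, so $t$ passes. The decrease is therefore at least

$$\tfrac1{16}\chi\min\{1,\ \theta r/\|d\|\}\ge\tfrac1{16}\min\{\chi,\ \theta r\sqrt{\mu\chi}\}.$$

The iteration is productive unless $\chi<\theta^2\mu r^2$. In that case $\|d\|\le\theta r$, and the unit step is accepted. By (11) and (13), the gradient and Jacobian at the new point satisfy

$$g=J^Tv+e,\qquad\|v\|\le C\theta\rho r^2,\qquad\|e\|\le C\theta\mu r, \tag{14}$$

with $v=\rho q$.

*A SOL step with damping $\sqrt\rho$, from a point satisfying (14).* Put

$$v'=(\rho JJ^T+2\sqrt\rho\,I)^{-1}v,\qquad w=J^Tv' .$$

Then $\|v'\|\le\|v\|/(\sigma^2\rho)$ and $\|w\|\le C\theta r^2$. With $z$ the CG residual,

$$(H+2\sqrt\rho\,I)(d+w)=z-e+Ww .$$

Since $\sqrt\rho\ge U$, the matrix on the left is at least $\sqrt\rho\,I$. Using $\|z\|\le\mu\|d+w\|+\mu\|w\|$ and (12), we obtain

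$$\sqrt\rho\,\|d+w\|\le C\theta\mu r,\qquad\sqrt\rho\,\|d\|\le C\theta\sqrt\mu\,r .$$

By Lemma 1(i), the model error at $t=1$ is at most $C\rho\|d\|^3\le C\theta\sqrt\rho\|d\|^2\le\chi/4$. So the unit step is accepted. The new gradient differs by at most $C\rho\|d\|^2\le C\theta\mu r$ from

$$g+Hd=J^T(2\sqrt\rho\,v')-2\sqrt\rho\,(d+w)+z .$$

The last two terms have norm at most $C\theta\mu r$. So does the change caused by replacing $J$ with $J(x+d)$ in the first term. Hence (14) holds at the new point, with a larger constant and with $v$ replaced by a vector of norm at most $C\|v\|/\sqrt\rho$.

*Conclusion.* Let $3$ divide $j$, and suppose iterations $j,j+1,j+2$ are not productive. Then all three are SOL steps. After them, (14) holds with $\|v\|\le C\theta r^2$, so

$$\|g\|\le C\theta\mu r\le\epsilon/2 .$$

Iteration $j+3$ then stops or takes an NC step, and is productive. ∎

**Theorem 4 (total iteration and operation complexity).** *Let Assumptions 1–3 hold, and solve the subproblems by Algorithm 4.*

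*(i) Algorithm 2 with $\rho\beta\ge C_*$ has*

$$N\le C\big(\beta\epsilon^{-2}+\mu^{-3}+\rho\mu^{-2}+\mu\epsilon^{-2}\big).$$

*(ii) Algorithm 1 with $\bar\rho\le\rho_0\le1/\epsilon$ and $\mu=\epsilon^{1/3}$ has $N\le C\epsilon^{-5/3}$.*

*In both cases each inner iteration uses $\tilde O(\min\{n,\mu^{-1/2}\})$ operations. The output is always $\epsilon$-1o. With probability at least $1-\delta$, it is $(\epsilon,2\mu+\beta)$-2o.*

*Proof.* Sum the bound of Theorem 3 over the subproblems, and use the bounds on $T$, $\rho_k$ and $\sum D_k$ from Theorems 1 and 2. Lemma 3(ii) gives the cost of an iteration.

By Lemma 3(iii), the probability that some use of (c) returns SOL although $\lambda_{\min}(H)\le-2\mu$ is at most $\sum_l\delta/(2l^2)\le\delta$. Outside this event, the output satisfies

$$\nabla^2_{xx}\mathcal L_0(x_T,y_T)+\beta I+\rho_{T-1}J^TJ\succ-2\mu I .$$

Restricting to the null space of $J$ gives the last claim. ∎

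**Corollary 1 (second-order complexity).** *Let $\epsilon_H\in(0,1]$, $\beta=\mu=\epsilon_H/3$ and $C_*\le\rho\beta\le2C_*$. With probability at least $1-\delta$, Algorithm 2 returns an $(\epsilon,\epsilon_H)$-2o point. It uses*

$$O(\epsilon_H\epsilon^{-2}+\epsilon_H^{-3})$$

*total iterations, each with $\tilde O(\min\{n,\epsilon_H^{-1/2}\})$ operations.*

*Proof.* Substitute these parameters into Theorem 4(i). ∎

The choices $\epsilon_H=\sqrt\epsilon$ and $\epsilon_H=\epsilon$ give the upper bounds in the last two rows of Table 1.

**Corollary 2 (first-order complexity).** *Let $\rho\beta\ge C_*$ and $\rho=O(\epsilon^{-2})$, and take $\mu=\min\{1,\max\{\sqrt\epsilon,(\rho\epsilon^2)^{1/3}\}\}$. Then Algorithm 2 has*

$$N=O(\beta\epsilon^{-2}+\rho^{1/3}\epsilon^{-4/3}).$$

*Proof.* Theorem 4(i) gives this bound with an extra term $\epsilon^{-3/2}$. Since $\rho\beta\ge1$, that term is at most $(\beta\epsilon^{-2})^{1/4}(\rho^{1/3}\epsilon^{-4/3})^{3/4}$, so it can be absorbed. ∎

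## 5 Adapting $\rho$

The constant $C_*$ need not be known, and no restarts are required. Start Algorithm 2 with $\rho_0=1/\beta$. After each iteration $k\ge1$ that does not stop, set

$$\rho_{k+1}=\begin{cases}2\rho_k&\text{if }\|\lambda_{k+1}-\lambda_k\|^2>\rho_k\beta E_k/8,\\ \rho_k&\text{otherwise,}\end{cases}$$

with $E_k$ as in the proof of Theorem 1. The resulting method uses no problem constants.

**Theorem 5.** *Let Assumptions 1–3 hold and let $\beta=\mu=\epsilon_H/3$ with $\epsilon_H\le3/\bar\rho$. Then the conclusions of Corollary 1 hold for this method.*

*Proof.* Repeat the proof of Theorem 1, defining $P_k$ with $\rho_k$. By (7), no doubling occurs once $\rho_k\beta\ge C_*$. So there are at most $C$ doublings, and $\rho_k\beta\le2C_*$ throughout.

At a doubling, the right-hand side of (5) gains the term $\frac{\rho_k}2\|c(x_{k+1})\|^2$. Hence $P_{k+1}\le P_k-D_k+6\Lambda^2/\rho_k$. The last terms total at most $12\Lambda^2/\rho_0\le\frac12$.

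Now consider an iteration $k\ge1$ that neither stops nor doubles. It has $\|c(x_{k+1})\|^2\le\beta E_k/(8\rho_k)\le\beta^2E_k/8$. Together with (6), this forces $E_k>\epsilon^2/(4\beta^2)$, so (8) holds.

Since $P_1\le\alpha-\frac32$, the induction goes through. It gives $T\le C(1+\beta\epsilon^{-2})$ and $\sum D_k\le3G$. The proof of Theorem 4 now applies. ∎

## 6 Lower bounds on total iteration complexity

Let $\epsilon\le1/100$ and $\xi\in\{0,1\}$. For $x=(t,u)\in\mathbb R^2$, define

$$c(x)=u-\sin t,\qquad f(x)=\phi(t)+\xi\,c(x)\sin t,\qquad\phi(t)=4\sqrt{1+(\epsilon t-2)^2}, \tag{15}$$

and start at $x_0=0$. Assumptions 1–3 hold with $\hat\rho=\sigma=R=1$, $f_{\rm low}=0$, $\alpha=11$ and an absolute constant $L$. None of these depends on $\epsilon$. In this section, constants may also depend on $\kappa$.

We have $|\phi'|\le4\epsilon$ and $|\phi''|\le4\epsilon^2$ everywhere, and $|\phi'|\ge2\sqrt2\,\epsilon$ for $t\le1/\epsilon$. For every $\lambda$,

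$$(1,\cos t)\cdot\nabla_x\mathcal L_0(x,\lambda)=\phi'(t)+\xi\,c(x)\cos t .$$

Since $2\sqrt2-1>\sqrt2$, every $\epsilon$-1o point has $t>1/\epsilon$.

**Laps and bends.** List all the inner steps of a run that reaches such a point. Each changes $t$ by at most $1$. *Lap $i$* consists of the steps from the first point with $t\ge4\pi i$ to the first with $t\ge4\pi(i+1)$. There are at least $1/(15\epsilon)$ complete laps.

A *bend* is a maximal interval on which $|\sin t|\ge\frac12$. A step *lies in* a bend if both of its endpoints do. Lap $i$ crosses the two bends inside $4\pi i+[\pi,3\pi]$, one for each sign of $\sin t$. For either bend the following hold.

- **(P1)** The steps of the lap that lie in the bend change $t$ by at least $2\pi/3-2>0.09$ in total absolute value.
- **(P2)** Every point of the lap in the bend is followed, within the lap, by a point whose coordinate $t'$ is within $\frac12$ of the next multiple of $\pi$. Thus $|t'-t|\le4$ and $|\sin t'|\le\sin\frac12$.

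**The subproblems.** Completing the square gives $\psi=F+\frac\rho2v^2$, where

$$F=\phi(t)-\frac{(\lambda+\xi\sin t)^2}{2\rho}+\frac\beta2\|x-\bar x\|^2,\qquad v=u-\Big(1-\frac\xi\rho\Big)\sin t+\frac\lambda\rho .$$

For a step $s=(a,b)$ from $x$, write

$$D=\psi(x)-\psi(x+s),\quad p=\nabla v^Ts,\quad w=s^T\nabla^2v\,s,\quad q=v(x+s)-v(x)-p .$$

With $v=v(x)$, we then have

$$\begin{aligned}
g^Ts&=\nabla F^Ts+\rho vp,\\
s^THs&=s^T\nabla^2F\,s+\rho(p^2+vw),\\
-D&=F(x+s)-F(x)+\rho v(p+q)+\tfrac\rho2(p+q)^2 .
\end{aligned} \tag{16}$$

If $\rho\ge2$ and the step lies in a bend, Taylor's theorem gives

$$a^2/4\le|w|\le a^2,\qquad a^2/8\le|q|\le a^2/2. \tag{17}$$

**Lemma 4.** *Consider $N'$ Newton-type steps that lie in bends, taken on subproblems with penalties at least $\underline\rho\ge2$. Suppose that, for some $K\ge1$:*

- *each step has $\|\nabla F\|\le K\epsilon$ along its segment and $|s^T\nabla^2F(x)s|\le K\epsilon\|s\|$;*
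- *the steps together satisfy $\sum D\le K$ and $\sum|a|\ge1/(K\epsilon)$.*

*Then $N'\ge\underline\rho^{1/3}\epsilon^{-4/3}/C$, where $C$ depends only on $K$ and $\kappa$.*

*Proof.* Fix one step and put $M=(D/\kappa+K\epsilon\|s\|)/\rho$. By (4) and (16),

$$|vp|\le M,\qquad|p^2+vw|\le M,\qquad\big|v(p+q)+\tfrac12(p+q)^2\big|\le M .$$

The first two inequalities give $|p|^3\le M|p|+Ma^2$, so

$$p^2\le2M+(2Ma^2)^{2/3}.$$

By (17), $|vq|\le2|vw|\le2(M+p^2)$. The third inequality then gives $(p+q)^2\le8M+4p^2$. Hence

$$a^4\le64q^2\le C(M+p^2)\le C(M+M^{2/3}a^{4/3}).$$

It follows that $a^4\le CM$, and then $p^2\le CM$. Since $\|s\|\le2|a|+|p|$,

$$a^4+p^2\le C\Big(\frac D\rho+\frac\epsilon\rho(|a|+|p|)\Big).$$

Young's inequality now yields $a^4\le C\big(D/\underline\rho+(\epsilon/\underline\rho)^{4/3}\big)$.

Summing over the steps and using Hölder's inequality,

$$(K\epsilon)^{-4}\le N'^3\sum a^4\le C\big(N'^3/\underline\rho+N'^4(\epsilon/\underline\rho)^{4/3}\big).$$

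Whichever term on the right is larger, the claim follows. ∎

**Theorem 6 (Proximal AL).** *Apply Algorithm 2 to (15) with $\xi=0$, $\lambda_0=0$ and $\rho\beta\ge C_*$. Every inner solver that achieves (3) by Newton-type steps has*

$$N\ge(\beta\epsilon^{-2}+\rho^{1/3}\epsilon^{-4/3})/C .$$

*Proof.* We show by induction that $|\lambda_k|\le10\epsilon$, and that every inner iterate $x$ of subproblem $k$ has $Y:=\beta\|x-x_k\|\le9\epsilon$.

Suppose the multiplier bound holds up to index $k$. Then $|\lambda_k+\rho c(x_k)|\le30\epsilon$. From $\psi_k(x)\le\psi_k(x_k)$ we get

$$\tfrac\beta2\|x-x_k\|^2\le4\epsilon\|x-x_k\|+450\epsilon^2/\rho .$$

Since $\rho\ge100$ and $\beta\le1$, this gives $Y^2\le8\epsilon Y+9\epsilon^2$, so $Y\le9\epsilon$. The $u$-component of $\nabla\psi_k(x_{k+1})$ is $\lambda_{k+1}+\beta(u_{k+1}-u_k)$. Thus (3) gives $|\lambda_{k+1}|\le10\epsilon$, completing the induction.

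Every step therefore has $\beta\|s\|\le18\epsilon$. As $t$ must exceed $1/\epsilon$, we obtain $N\ge\beta/(18\epsilon^2)$.

Also $\|\nabla F\|\le13\epsilon$ along each step, and $|s^T\nabla^2F\,s|\le22\epsilon\|s\|$. Theorem 1 gives $\sum D\le33$. By (P1), Lemma 4 applies to the steps lying in bends, and it gives the second term. ∎

With Corollary 2, this proves the formula of Section 1.3 for every $\eta\in[0,2]$.

Without a proximal term, a method could try to cover the whole distance while its penalty is still small. The term $c(x)\sin t$ in (15) makes this expensive, for any rule that chooses bounded multipliers.

**Theorem 7 (no proximal term).** *For each $B\ge1$ there are positive $\rho_*$, $\epsilon_*$ and $C$, depending only on $B$ and $\kappa$, with the following property. Let $\xi=1$ and $\epsilon\le\epsilon_*$. Suppose a method goes from $x_0$ to an $\epsilon$-1o point by Newton-type steps on $T$ successive functions $\mathcal L_{\rho_k}(\cdot,\lambda_k)$, where*

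$$|\lambda_k|\le B,\qquad\rho_k\ge\rho_*,\qquad\sum_kD_k\le B .$$

*Then either $T>1/(30\epsilon)$ or $N\ge\epsilon^{-5/3}/C$.*

*Proof.* Suppose $T\le1/(30\epsilon)$. Then at least $1/(30\epsilon)$ laps each take place within a single subproblem. Call such a lap *stiff* if its penalty satisfies $\rho\ge10^{-4}/\epsilon$, and *soft* otherwise. Here $F$ depends only on $t$, and

$$|F'|,\ |F''|\le4\epsilon+(B+1)/\rho. \tag{18}$$

*Case 1: at least $1/(60\epsilon)$ laps are stiff.* On these laps the bound in (18) is at most $C\epsilon$. By (P1), Lemma 4 applies with $\underline\rho=10^{-4}/\epsilon$. It gives $N\ge\epsilon^{-5/3}/C$.

*Case 2: at least $1/(60\epsilon)$ laps are soft.* In each soft lap, choose the bend on which $\sin t$ has the sign of $\lambda$, or either bend if $\lambda=0$. Consider a step from $x$ that lies in this bend, and let $x'$ be the later point given by (P2). Since $\psi(x)\ge\psi(x')\ge F(x')$,

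$$\frac\rho2v(x)^2\ge F(x')-F(x)\ge\frac{(|\lambda|+\frac12)^2-(|\lambda|+\sin\frac12)^2}{2\rho}-16\epsilon\ge\frac1{200\rho}.$$

The last inequality uses $\frac14-\sin^2\frac12>0.02$ and $\epsilon<10^{-4}/\rho$. Thus $\rho|v(x)|\ge\frac1{10}$.

On a soft lap the bound in (18) is at most $C/\rho$. The first line of (16), with (4), therefore gives

$$|p|\le C(D+|a|/\rho).$$

The second line of (16), with (4) and (17), gives

$$\frac{a^2}{40}\le\rho|vw|\le\rho p^2+\frac D\kappa+\frac{Ca^2}\rho\le C\Big(D+\rho D^2+\frac{a^2}\rho\Big).$$

For $\rho_*$ large, the last term can be absorbed on the left. Since $\rho\le1/\epsilon$, we obtain $|a|\le C(\sqrt D+D/\sqrt\epsilon)$.

Sum over these steps, using (P1) and the Cauchy–Schwarz inequality:

$$\frac{0.09}{60\epsilon}\le C\big(\sqrt{NB}+B/\sqrt\epsilon\big).$$

For $\epsilon_*$ small, this implies $N\ge\epsilon^{-2}/C$, which is stronger than required. ∎

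**Corollary 3 (classical AL).** *Fix $\mathcal B$, $\tau$, $\gamma$ and a sufficiently large $\rho_0$. For all small $\epsilon$, Algorithm 1 with any inner solver taking Newton-type steps needs $\Omega(\epsilon^{-5/3})$ steps on (15) with $\xi=1$. Algorithm 4 attains this order on every problem satisfying Assumptions 1–3.*

*Proof.* Theorem 2 verifies the hypotheses of Theorem 7 with $B=\max\{\Lambda,11\}$, and gives $T\le C\log^2(2/\epsilon)\le1/(30\epsilon)$. The upper bound is Theorem 4(ii). ∎

**Remark.** When Algorithm 4 is used with $\mu=\epsilon^{1/3}$, Theorem 4(ii) rules out Case 2 for small $\epsilon$. The penalty of Algorithm 1 then does reach order $1/\epsilon$ on (15). So the bounded-penalty hypothesis questioned in [17] does not hold uniformly under Assumptions 1–3.

## 7 Conclusion

With $\beta$ and $1/\rho$ of order $\sqrt\epsilon$, Proximal AL solves (1) at the total iteration and operation complexity of unconstrained Newton-CG. Among inner solvers taking Newton-type steps, no other exponent $\eta$ attains this iteration bound, and neither does the classical method. The classical method solves far fewer subproblems, but it needs a factor $\epsilon^{-1/6}$ more steps in the worst case.

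We have not optimized the dependence on $\sigma$ and $L$, and the bound on CG iterations assumes exact arithmetic. Whether the operation bound $\tilde O(\epsilon^{-11/6})$ for Algorithm 1 is sharp also remains open.

## References

1. N. Agarwal, N. Boumal, B. Bullins, C. Cartis. Adaptive regularization with cubics on manifolds. *Math. Program.* 188 (2021).
2. O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48 (1986).
3. E. G. Birgin, J. M. Martínez. Complexity and performance of an augmented Lagrangian algorithm. *Optim. Methods Softw.* 35 (2020).
4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML* (2017).
5. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).
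6. C. Criscitiello, N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. *Found. Comput. Math.* 23 (2023).
7. N. Dimou, M. J. O'Neill. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747.
8. F. Goyens, A. Eftekhari, N. Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. arXiv:2204.01448.
9. F. Goyens, G. N. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134.
10. G. N. Grapiglia, Y. Yuan. On the complexity of an augmented Lagrangian method for nonconvex optimization. arXiv:1906.05622.
11. C. He, Z. Lu, T. K. Pong. A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. arXiv:2301.03139.
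12. M. Hong, D. Hajinezhad, M.-M. Zhao. Prox-PDA: the proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks. *ICML* (2017).
13. F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.* 28 (2013).
14. B. Liu, K. Deng, Z. Wang, Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847.
15. D. G. Luenberger. Convergence rate of a penalty-function scheme. *J. Optim. Theory Appl.* 7 (1971).
16. C. W. Royer, M. O'Neill, S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.* 180 (2020).
17. Y. Xie, S. J. Wright. Complexity of Proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints. arXiv:1908.00131.
18. D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

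## Appendix: Proofs of auxiliary lemmas

**Proof of Lemma 1.** We have $\lambda^Tc\ge-\frac\rho8\|c\|^2-2\Lambda^2/\rho$. For $\rho\ge\max\{2\hat\rho,2\Lambda^2\}$, this gives

$$\psi(x)\ge f(x)+\tfrac{\hat\rho}2\|c(x)\|^2+\tfrac\rho8\|c(x)\|^2+\tfrac\beta2\|x-\bar x\|^2-1 .$$

The lower bound follows. If $\psi(x)\le\alpha-1$, we also obtain

$$f(x)+\tfrac{\hat\rho}2\|c(x)\|^2\le\alpha,\qquad\|c(x)\|^2\le8G/\rho\le R^2,\qquad\beta\|x-\bar x\|\le\sqrt{2G}.$$

So $x\in\mathcal S$, and $\|c\|\le R+LR$ on the ball about $x$. The rest of (i) follows from Assumption 2(ii) and the formulas

$$g=\nabla f+J^Ty+\beta(x-\bar x),\qquad\nabla^2\psi=\nabla^2f+\sum_i(\lambda_i+\rho c_i)\nabla^2c_i+\beta I+\rho J^TJ .$$

If $\|g\|\le1$, the first formula gives $\sigma\|y\|\le1+L+\sqrt{2G}$. The second then gives (ii). ∎

**Proof of Lemma 3.** Put

$$A=H+2\omega I,\qquad b_1=U+2\omega,\qquad b_2=\sigma^2\rho/2,\qquad b_3=3L^2\rho,\qquad K=b_3/\mu .$$

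For $\rho\ge\bar\rho$ we have $b_1<b_2$. By Lemma 1(ii) and Weyl's inequality, the spectrum of $A$ lies in $(-\infty,b_1]\cup[b_2,b_3]$.

(i) Optimality of $d$ gives $\chi=d^TAd$, and Step 1 ensures $d^THd>-\omega\|d\|^2$. These imply the first two bounds. The minimum value in Step 2 is $-\chi/2$, and comparison with the vector $-h/b_3$ gives the third.

(ii) The algorithm stops at the latest when $\mathcal K_i$ becomes invariant, so within $n$ iterations.

Suppose it completes iteration $i+1$ without stopping. Let $\tilde A$ be the compression of $A$ to $\mathcal K_{i+1}$. Its spectrum lies in $[\omega,b_3]$, and it agrees with $A$ on $\mathcal K_i$.

At most one eigenvalue of $\tilde A$ lies in $(b_1,b_2)$. Otherwise the span of two corresponding eigenvectors would contain a nonzero $v\in\mathcal K_i$, and

$$v^T(A-b_1I)(A-b_2I)v=v^T(\tilde A-b_1I)(\tilde A-b_2I)v<0 .$$

This contradicts the location of the spectrum of $A$.

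The vector $d$ from iteration $i$ is the $i$th CG iterate for $\tilde A$. Hence, for every polynomial $\pi$ of degree at most $i$ with $\pi(0)=1$,

$$\|z\|\le\sqrt K\,\|h\|\max_{t\in\mathrm{spec}\,\tilde A}|\pi(t)| .$$

We construct a suitable $\pi$. There is a scaled Chebyshev polynomial $\pi_1$ of degree $k\le C\mu^{-1/2}$, with $\pi_1(0)=1$ and all roots in $[\omega,b_1]$, such that $|\pi_1|\le\frac12$ on that interval. On $[0,b_3]$ it satisfies $|\pi_1|\le K^k$. Therefore

$$\pi_2(t)=\pi_1(t)\,(1-t/b_3)^{\lceil(b_3/b_2)\log(2K^k)\rceil}$$

satisfies $|\pi_2|\le\frac12$ on $[\omega,b_1]\cup[b_2,b_3]$.

Take $\pi=\pi_2^{\,k'}$ with $k'=\lceil\log_2(K^{3/2}b_3/\zeta)\rceil$. If $\tilde A$ has an eigenvalue $t_*\in(b_1,b_2)$, multiply $\pi$ by $1-t/t_*$, which is bounded by $K$ in absolute value on $[0,b_3]$.

The degree of $\pi$ is at most $C\mu^{-1/2}\log^2(\rho/\zeta)$. If $i$ were at least this degree, then by (i)

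$$\|z\|\le\zeta\|h\|/b_3\le\zeta\|d\| ,$$

and the algorithm would have stopped at iteration $i$.

(iii) If SOL is returned, then $\mu\|d\|^2\le\chi\le\|d\|$, so $\|z\|\le\zeta/\mu$. The CG residual equals $\prod_l(I-A/t_l)h$, where the $t_l>0$ are the eigenvalues of the compression of $A$ to $\mathcal K_i$.

By hypothesis, $A$ has a unit eigenvector $v$ with nonpositive eigenvalue. For this vector, $|v^Th|\le|v^Tz|\le\zeta/\mu$. For $h$ uniform on the unit sphere, that event has probability at most $\sqrt n\,\zeta/\mu$. ∎
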